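# The Optimal Average Universality of Templated Hash Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing-based inference needs hash families whose cell sizes have small variance on every solution set. Achim, Sabharwal and Ermon bounded the average universality of the family generated by an arbitrary Boolean template in terms of its noise sensitivity. We determine the true worst case. For every template, and for sets whose rate is bounded away from 0 and 1, an explicit sum of fixed-distance noise sensitivities gives the excess collision probability within a constant factor, up to an exponentially small error. The proof rests on an edge-isoperimetric inequality for the hypercube that is tight within one constant at all distances. As applications, we find the worst-case exponents of TRIBES and MAJORITY, show that the earlier bound is exponentially loose for MAJORITY, and prove that no monotone template has bounded relative variance.

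## 1 Introduction

Counting the solutions of a formula, or computing a partition function, can be reduced to a small number of optimization queries by intersecting the state space with a random cell of a hash function (Stockmeyer, 1985; Chakraborty et al., 2013; Ermon et al., 2013). The guarantees come from the variance of the number of surviving solutions. *Average universality* (Ermon et al., 2014) measures this variance on the worst set of a given size.

Most work on this quantity concerns parity constraints. Short parities were analyzed by Bogdanov & Guo (2013), Ermon et al. (2014), Zhao et al. (2016) and Meel & Akshay (2020). Achim et al. (2016) allowed any Boolean function as a template, and their Theorem 1 bounds the average universality of the resulting family. That bound treats each point of a set as if all the other points were at the worst possible distances from it. In general this cannot hold for all points at once, so the optimal parameter was left open.

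Finding it requires knowing how many close pairs a set can contain, a question studied by Kahn et al. (1988). Rashtchian & Raynaud (2019) bounded the number of pairs within distance $w$ up to a factor $e^{O(w)}$, and Meel & Akshay (2020) applied their bound to parities. The sharpest general estimate we know of is due to Kirshner & Samorodnitsky (2021): for sets of positive rate, one or two Hamming spheres are optimal at distance $w$ up to a factor $O(w)$. Distances of order $n$ matter for hashing, so this leaves a polynomial gap, whereas counting guarantees depend on whether the variance is bounded.

In this paper we close the gap for every template. Let $\epsilon^*$ be the optimal average universality parameter for $m$ output bits and sets of size $q$, so that an ideal family has $2^m\epsilon^*=1$. Theorem 1 shows that for $2^{\delta n}\le q\le 2^{(1-\delta)n}$,

$$c\Lambda-e^{-cn}\le 2^m\epsilon^*-1\le C\Lambda+e^{-cn}.$$

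The constants depend only on $\delta$, and $\Lambda$ is a sum of $O(n)$ terms computed from the same noise sensitivities that Achim et al. use. The main step is to remove the factor $O(w)$ from the count of close pairs, uniformly in $w$. We then express the result through the Fourier spectrum and apply it to monotone templates.

## 2 Preliminaries

### 2.1 Hash Families and Cell Sizes

We identify points of $\{0,1\}^n$ with subsets of $[n]$. We write $|x|$ for Hamming weight, $d(x,y)$ for Hamming distance and $L_k$ for the set of points of weight $k$.

**Definition 1** (Templated Family; Achim et al., 2016). *Let $f:\{0,1\}^n\to\{-1,1\}$. A draw from $\mathcal H_f$ permutes the inputs of $f$ uniformly at random, negates each input independently with probability $1/2$, and multiplies the output by a uniform sign. A draw from $\mathcal H_f^m$ consists of $m$ independent draws from $\mathcal H_f$.*

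We have added the output sign so that unbalanced templates also have uniform outputs. For balanced $f$ it does not change the law of any pair $(h(x),h(y))$.

**Definition 2** (Optimal Parameter). *$\epsilon^*=\epsilon^*(n,m,q,f)$ is the least $\epsilon$ such that, for every set $S$ of size $q$ and every cell $\zeta\in\{-1,1\}^m$,*

$$\sum_{x\ne y\in S}\ \Pr_{h\sim\mathcal H_f^m}[h(x)=h(y)=\zeta]\le q(q-1)\epsilon/2^m.$$

The cell size $X=|S\cap h^{-1}(\zeta)|$ has mean $\mu=q/2^m$, and

$$\max_{|S|=q}\frac{\operatorname{Var}X}{\mu^2}=\Big(1-\frac1q\Big)2^m\epsilon^*-1+\frac1\mu. \tag{1}$$

Average universality is often stated for two possibly different cells. By Cauchy–Schwarz this raises the parameter by at most $1/(q-1)$, and it plays no role in (1).

### 2.2 Noise Sensitivity and Fourier Weights

Let $\mathrm{NS}'_w(f)$ be the probability that $f$ changes when a uniform set of $w$ bits of a uniform input is flipped. Put

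$$R(w)=1-2\,\mathrm{NS}'_w(f),\qquad g(w)=(1+R(w))^m.$$

By Lemma 1 of Achim et al. (2016), $\mathbf E_{h\sim\mathcal H_f}[h(x)h(y)]=R(d(x,y))$. Hence

$$2^m\epsilon^*=\max_{|S|=q}\mathbf E_S[g(d)], \tag{2}$$

where $d$ is the distance between a uniform pair of distinct points of $S$. Their Theorem 1, with distances sorted by decreasing collision probability, states that $\epsilon^*\le\epsilon_0$, where

$$2^m\epsilon_0=\max\Big\{\frac1{q-1}\sum_{w\ge1}k_w\,g(w)\ :\ 0\le k_w\le\tbinom nw,\ \sum_{w\ge1}k_w=q-1\Big\}. \tag{3}$$

Let $W_k=\sum_{|T|=k}\hat f(T)^2$, so that $\sum_kW_k=1$. Then $R(w)=\sum_kW_k\kappa_k(w)$, where $\kappa_k(w)=\mathbf E_{|T|=k}(-1)^{|T\cap[w]|}$ is the normalized Krawtchouk polynomial.

### 2.3 Hamming Spheres

Throughout, $\delta\in(0,1/2)$ is fixed, $n$ is large in terms of $\delta$, and

$$\delta n\le\log_2q\le(1-\delta)n,\qquad 1\le m\le n.$$

The positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\delta$. Let $r$ be the least integer with $\binom nr\ge q$, and set

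$$Q=\tbinom nr,\quad p=r/n,\quad w^*=2p(1-p)n,\quad \rho=(1-2p)^2,\quad w_0=2\lfloor r/8\rfloor.$$

Then $p$ is bounded away from $0$ and $1/2$, and $Q\asymp q$. Define

$$P(w)=\frac1Q\binom r{\lceil w/2\rceil}\binom{n-r}{\lfloor w/2\rfloor},\qquad P(\le w)=\sum_{v\le w}P(v).$$

Each point of $L_r$ has exactly $QP(w)$ points of $L_r\cup L_{r-1}$ at distance $w$. On even $w$, $P$ is the law of the distance between two independent uniform points of $L_r$. This distance is twice a hypergeometric variable and has mean $w^*$. We use three facts.

- **(P1)** $P(w)\ge2P(w-1)$ for $1\le w\le r/2$. Thus $P(\le w)\le2P(w)$ for $w\le w_0$, and $P(\le w_0)\le e^{-cn}$.
- **(P2)** $P(w)\asymp P(w-1)$ for $w_0\le w\le w^*$.
- **(P3)** $P(\le w^*-\sqrt n)\gtrsim1$, and the even $w$ with $|w-w^*|\ge t$ have total mass at most $2e^{-t^2/n}$.

The first two follow from the ratios of consecutive terms. The third follows from Stirling's formula and the hypergeometric tail bound (Hoeffding, 1963).

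## 3 Counting Close Pairs

We show that no set of size at most $2Q$ has more close pairs than $L_r\cup L_{r-1}$, up to a constant factor. Like Kahn et al. (1988) and Kirshner & Samorodnitsky (2021), we use hypercontractivity. Its extremizers are spread over many layers of the cube, so applying it directly to an indicator function loses a polynomial factor. We recover that factor by spreading the indicator over about $\sqrt w$ layers, and we isolate a single distance with a complex noise parameter. Polyanskiy (2019) removed a related loss from the operator norm of spherical averages by a different method.

In Lemmas 1–4, $S$ is a down-set with $|S|\le2Q$, and $w$ is an integer with $w_1\le w\le w^*-\sqrt n$, where $w_1$ is a large constant.

Let $u=\ln\frac{1-p}p$. For $s\in[\frac12,1]$ and $a,b\in\{0,1\}$, put

$$z=\frac{\sinh((s-\frac12)u)}{\sinh(u/2)},\quad \tau=e^{-su},\quad N=1+2z\tau+\tau^2,\quad \pi_{ab}=\frac{z^{a\oplus b}\tau^{a+b}}N.$$

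The choice of $z$ gives $1+z\tau=(1-p)N$ and $\tau(z+\tau)=pN$, so both marginals of $(\pi_{ab})$ are Bernoulli$(p)$. As $s$ goes from $\frac12$ to $1$, $2n\pi_{01}$ goes from $0$ to $w^*$. Fix $s$ with $2n\pi_{01}=w$, and let $\gamma=z(1-z)$. Since $dz/ds\asymp1$ and $\pi_{01}$ is Lipschitz in $s$,

$$z\asymp2s-1\asymp w/n,\qquad 1-z\asymp1-s\gtrsim n^{-1/2},\qquad \gamma n\gtrsim\sqrt w.$$

Set $G=N(1-p)^{2s}$ and $M=G^nQ^{2s}$. Stirling's formula gives

$$Q\asymp n^{-1/2}(1-p)^{-n}e^{ur},\qquad M\asymp n^{-s}N^n\tau^{-2r}. \tag{4}$$

The number $Q^2P(w)$ is the multinomial coefficient with parts $n\pi_{ab}$. For odd $w$ the parts are rounded by $\pm\frac12$, and these roundings cancel up to a constant factor. Therefore

$$z^wQ^2P(w)\asymp n^{-1/2}w^{-1}N^n\tau^{-2r}\gtrsim w^{s-3/2}M. \tag{5}$$

Let $b_v=z^v\,|\{(x,y)\in S^2:d(x,y)=v\}|$. Our aim is to prove $b_w\lesssim w^{s-3/2}M$. Write $\|F\|=(\sum_x|F(x)|^{1/s})^s$.

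**Lemma 1** (Hypercontractive Estimates).

*(a) For all $F:\{0,1\}^n\to\mathbb C$ and $\theta\in\mathbb R$,*

$$\Big|\sum_{x,y}F(x)F(y)(ze^{i\theta})^{d(x,y)}\Big|\le G^n\|F\|^2\varphi(\theta),\qquad \varphi(\theta)=e^{-cw\sin^2\theta}+e^{-c\sqrt w}.$$

*(b) For some $\eta\asymp\gamma$,*

$$\sum_{x,y\in S}z^{d(x,y)}e^{\eta u(|x|+|y|-2r)}\lesssim M.$$

At $\theta=0$, part (a) is essentially the optimal biased hypercontractive inequality of Latała and Oleszkiewicz (see Oleszkiewicz, 2003). We need margins in that inequality, so we give a full proof.

*Proof.* For $\eta\ge0$, the matrix $K_\eta(a,b)=z^{a\oplus b}e^{\eta u(a+b)}$ is positive semidefinite. Its quadratic form at $(1,e^{-t})$, divided by the squared $\ell^{1/(s+\eta)}$ norm of that vector, has logarithm

$$\Phi_\eta(t)=\ln\big(1+2ze^{\eta u-t}+e^{2(\eta u-t)}\big)-2(s+\eta)\ln\big(1+e^{-t/(s+\eta)}\big).$$

With $\psi(t)=\ln\frac{e^t+z}{e^{-t}+z}$, differentiation gives

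$$\Phi_\eta'(t)=\frac2{1+e^{t/(s+\eta)}}-\frac2{1+e^{\psi(t-\eta u)}},\qquad \psi'(t)=1+\frac{1-z^2}{1+z^2+2z\cosh t}.$$

Thus $\Phi_\eta'$ has the sign of $\chi_\eta(t)=\psi(t-\eta u)-t/(s+\eta)$, and the two have comparable size on bounded intervals. The function $\psi$ is odd, is concave on $[0,\infty)$, and satisfies $\psi(su)=u$ and $-\psi''\asymp\gamma$ on $[u/8,u]$.

So $\chi_0$ is concave on $[0,\infty)$, vanishes at $0$ and $su$, and has $\chi_0(su/2)\gtrsim\gamma$. Concavity then gives $\chi_0\gtrsim\gamma$ on $[su/4,3su/4]$ and $-\chi_0\gtrsim\gamma$ on $[3u/2,2u]$. Since $\Phi_0$ is even,

$$\max\Phi_0=\Phi_0(su)=\ln G,\qquad \Phi_0(t)\le\ln G-c\gamma\ \text{ if } t=0 \text{ or } 2u\le|t|\le\infty. \tag{6}$$

(a) Take $\xi,\xi'\in\mathbb C^2$ of norm one, and consider the four terms $\xi_a\xi'_b(ze^{i\theta})^{a\oplus b}$. By (6) and Cauchy–Schwarz for $K_0$, their moduli sum to at most $G$. If either vector has entries whose moduli differ by a factor above $e^{2u}$, the sum is at most $Ge^{-c\gamma}$.

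Otherwise each term has modulus $\gtrsim z$. The arguments of the terms satisfy $\vartheta_{01}+\vartheta_{10}-\vartheta_{00}-\vartheta_{11}\equiv2\theta\pmod{2\pi}$. If the sum of the terms is nonzero, one of them therefore makes an angle of at least $|\sin\theta|/2$ with it. So the sum has modulus at most $G-cz\sin^2\theta$.

As $G\le4$, the one-coordinate operator from $\ell^{1/s}$ to $\ell^{1/(1-s)}$ has norm at most $G\max(e^{-c\gamma},e^{-cz\sin^2\theta})$. Because $1/s\le1/(1-s)$, Minkowski's inequality bounds the norm of the $n$-th tensor power by the $n$-th power of this number (Beckner, 1975). This proves (a).

(b) Take $\eta=c_1\gamma$ with $c_1$ small. On $[0,2u]$, the functions $\chi_\eta$ and $\Phi_\eta$ are within $O(\eta)$ of $\chi_0$ and $\Phi_0$. The function $\chi_\eta$ is negative on $[0,\eta u]$, concave on $[\eta u,\infty)$, positive at $su/2$ and zero at $(s+\eta)u$. Hence the maximum of $\Phi_\eta$ on $[0,\infty]$ is at $0$ or at $(s+\eta)u$. By (6) it is at the second point, where the value is $\ln G'$ with $G'=G(1-p)^{2\eta}$.

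By Cauchy–Schwarz, the bilinear form of $K_\eta$ is at most $G'$ on nonnegative, nonincreasing unit vectors. Induction on $n$ now gives, for any down-sets $S_1,S_2$,

$$\sum_{x\in S_1,\,y\in S_2}\ \prod_iK_\eta(x_i,y_i)\le (G')^n(|S_1||S_2|)^{s+\eta}.$$

The induction step uses that both sections of a down-set along the last coordinate are down-sets, and that the section at $0$ is at least as large as the section at $1$. Take $S_1=S_2=S$ and use $(1-p)^nQ\le e^{ur}$. □

For a pair $(x,y)\in S^2$, write $j=|x|-r$ and $j'=|y|-r$. Call the pair *regular* if

$$(2s-1)(j+j')\le\sqrt w\quad\text{and}\quad |j-j'|-(2s-1)(j+j')\le\sqrt w.$$

A regular pair has $|j-j'|\le2\sqrt w$ and $|j|,|j'|\le\Delta$, where $\Delta=Cn/\sqrt w$.

**Lemma 2** (Irregular Pairs). *If $(1-s)\ln w>1$, the sum of $z^{d(x,y)}$ over irregular pairs is $O(M/w)$.*

*Proof.* By Lemma 1(b), pairs that violate the first condition contribute at most $CMe^{-c(1-s)\sqrt w}\le CMe^{-c\sqrt w/\ln w}$.

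For the second condition, summing over the whole cube gives

$$\sum_yz^{d(x,y)}\tau^{|y|}=(1+z\tau)^{n-|x|}(z+\tau)^{|x|}=((1-p)N)^ne^{-(1-s)u|x|}.$$

By (4), and because $s-\frac12\lesssim w/n$,

$$\sum_{x,y\in S}z^{d(x,y)}e^{u((1-s)j-sj')}\lesssim n^{s-1/2}M\lesssim\sqrt w\,M.$$

The exponent equals $\frac u2[(j-j')-(2s-1)(j+j')]$. By symmetry in $x$ and $y$, pairs that violate the second condition contribute $O(\sqrt w\,e^{-u\sqrt w/2}M)$. □

Let $S'=\{x\in S:\big||x|-r\big|\le\Delta\}$, $B=r/\tau$, $\lambda_0=\sqrt w/n$ and $T=B\lambda_0\asymp\sqrt w$. We spread $S'$ upwards by setting

$$F(x')=\sum_{x\in S',\ x\subseteq x'}\ \int_0^{\lambda_0}Be^{-B\lambda}\lambda^{|x'|-|x|}\,d\lambda. \tag{7}$$

**Lemma 3** (Cost of Spreading). $\|F\|^{1/s}\lesssim\sqrt w\,Q$.

*Proof.* When $|x'|-|x|=t$, the integral equals $t!\,B^{-t}\beta_t$, where $\beta_t=\Pr[\mathrm{Poisson}(T)>t]$. Fix $x'$ of weight $\ell$, and let $x'_t$ be the result of deleting its first $t$ elements in a uniformly random order. Then

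$$F(x')=\mathbf E\sum_t\omega_t\,1\{x'_t\in S'\},\qquad \omega_t=\beta_t\,\ell(\ell-1)\cdots(\ell-t+1)B^{-t}.$$

From the first $t$ with $x'_t\in S'$ onwards, $\omega_{t+1}/\omega_t\le\tau(1+\Delta/r)\le1-c$, since $w_1$ is large. So the sum is at most a constant times its first nonzero term. By Jensen's inequality,

$$F(x')^{1/s}\lesssim\sum_t\omega_t^{1/s}\Pr[x'_t\in S'].$$

Now sum over $x'$. A point of $S'$ of weight $k$ has $\binom{n-k}t$ supersets of weight $k+t$, and is reached from each with probability $1/\binom{k+t}t$. Since $\tau^{1/s}=r/(n-r)$, its total contribution is

$$\sum_{t=0}^{n-k}\beta_t^{1/s}\prod_{i=1}^t\Big(\frac{k+i}r\Big)^{1/s-1}\frac{n-k-i+1}{n-r}.$$

Each factor is at most $e^{C(\Delta+t)/n}$, and hence at most a constant $C_1\ge1$. For $t\le2eC_1T$ the product is $O(1)$, because $t(\Delta+t)\lesssim n$. For larger $t$ we have $\beta_t\le(eT/t)^t\le(2C_1)^{-t}$. Each point therefore contributes $O(\sqrt w)$. □

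**Lemma 4** (Short Windows). *Let $J=\lfloor w^{1/4}\rfloor$. If $(1-s)\ln w>1$, then*

$$\sum_{|v-w|\le2J}b_v\lesssim Jw^{s-3/2}M.$$

*Proof.* Consider tuples with $x,y\in S'$, $x'\supseteq x$, $y'\supseteq y$ and $\lambda,\lambda'\in[0,\lambda_0]$. Let $\nu$ be the positive measure on these tuples with density

$$B^2e^{-B(\lambda+\lambda')}\lambda^{|x'|-|x|}(\lambda')^{|y'|-|y|}z^{d(x',y')}.$$

Put $A=n(\pi_{00}z-\pi_{01}/z)$ and $V=d(x',y')-A(\lambda+\lambda')$. Then $\int e^{i\theta V}d\nu$ is the form in Lemma 1(a), evaluated at the function obtained by inserting $e^{-i\theta A\lambda}$ into (7). That function has modulus at most $F$. Lemmas 1(a) and 3 give $|\int e^{i\theta V}d\nu|\lesssim w^sM\varphi(\theta)$. For $L\ge1$, the concentration inequality of Esseen (1968) yields

$$\nu(|V-w|\le L)\lesssim L\int_{-1/L}^{1/L}\Big|\int e^{i\theta V}d\nu\Big|\,d\theta\lesssim Lw^{s-1/2}M. \tag{8}$$

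For a lower bound, fix a regular pair with $|d(x,y)-w|\le2J$. Let $n_{ab}$ count the coordinates with $(x_i,y_i)=(a,b)$. Then

$$n_{01},n_{10}=n\pi_{01}+O(\sqrt w),\qquad n_{00}=n\pi_{00}+O(n/\sqrt w).$$

For fixed $\lambda,\lambda'$, summing the density over $x',y'$ gives $B^2z^{d(x,y)}$ times

$$e^{-B(\lambda+\lambda')}\big(1+(\lambda+\lambda')z+\lambda\lambda'\big)^{n_{00}}(1+\lambda/z)^{n_{01}}(1+\lambda'/z)^{n_{10}}.$$

The logarithm of this expression is $O(1)$, because $B=n(\pi_{00}z+\pi_{01}/z)$, $n\lambda_0^2\le1$ and $\lambda_0/z\asymp w^{-1/2}$.

Conditionally on $x,y,\lambda,\lambda'$, the coordinates of $(x',y')$ are independent. A coordinate of type $00$ raises the distance by one with probability $(\lambda+\lambda')z+O(\lambda_0^2)$. Coordinates of types $01$ and $10$ lower it by one with probabilities $\lambda/z+O(1/w)$ and $\lambda'/z+O(1/w)$. So $V$ has conditional mean $d(x,y)+O(1)$ and conditional variance $O(\sqrt w)$.

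By Chebyshev's inequality, $|V-w|\le CJ$ with conditional probability at least $1/2$. Integrating over $\lambda,\lambda'$, the pair contributes $\gtrsim T^2z^{d(x,y)}\asymp wz^{d(x,y)}$ to the left side of (8) with $L=CJ$. This bounds the regular pairs. Lemma 2 bounds the rest, since $w^{-1}\le w^{s-3/2}$. □

**Proposition 1** (Spheres Maximize Close Pairs). *For every $S\subseteq\{0,1\}^n$ with $|S|\le2Q$ and every integer $0\le w\le w^*$,*

$$|\{(x,y)\in S^2:d(x,y)\le w\}|\le CQ^2P(\le w).$$

*The set $L_r\cup L_{r-1}$ has at least $Q^2P(\le w)$ such pairs.*

*Proof.* The second claim follows from the definition of $P$. The first is trivial for $w>w^*-\sqrt n$, by (P3). Among sets of a given size, the number of pairs within distance $w$ is maximized by a down-set (Rashtchian & Raynaud, 2019, Proposition 1). So it suffices to show that a down-set has $O(Q^2P(w))$ pairs at each exact distance $w\le w^*-\sqrt n$. For $w<w_1$ the trivial bound $2Qn^w$ does this. For the remaining $w$, by (5), we must show that $b_w\lesssim w^{s-3/2}M$.

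Let $Z(\theta)=\sum_vb_ve^{iv\theta}$. Lemma 1(a), applied to the indicator of $S$, gives $|Z(\theta)|\lesssim M\varphi(\theta)$. Fourier inversion gives $b_w\lesssim w^{-1/2}M$, which suffices if $(1-s)\ln w\le1$.

Otherwise, take an integer $1\le t\le J$. Using $1-\cos2t\theta\le2t^2\sin^2\theta$,

$$\Big|b_w-\frac{b_{w-2t}+b_{w+2t}}2\Big|\le\frac1{2\pi}\int_{-\pi}^{\pi}|Z(\theta)|(1-\cos2t\theta)\,d\theta\lesssim J^2w^{-3/2}M\le\frac Mw.$$

Average over $t$ and apply Lemma 4. □

## 4 Hashing with Arbitrary Templates

We can now define the quantity that governs the worst case.

**Definition 3** (Collision Excess). *Let $\Gamma(0)=0$, and for $w\ge1$ let*

$$\Gamma(w)=\max\big\{2^m(1-\mathrm{NS}'_w(f))^m-1,\ 0\big\}=\max\{g(w)-1,0\}.$$

*The collision excess of $f$ is*

$$\Lambda=\sum_{0\le w\le w^*}P(w)\big(\Gamma(w)+\Gamma(n-w)\big).$$

*Its local part $\Lambda_0$ is the same sum restricted to $w\le w_0$.*

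Proposition 1 controls cumulative counts, but $g$ need not be monotone. The next lemma supplies enough monotonicity. It uses standard Krawtchouk techniques, similar to those in Polyanskiy (2019). Write $\rho_w=1-2w/n$. Let $I$ be the set of even $w$ with $w_0\le w\le(w^*+n/2)/2$, so that $\rho/2\le\rho_w\le1-c$ on $I$. Define the *folded noise stability*

$$\sigma(t)=\sum_kW_k\,t^{\min(k,n-k)}.$$

**Lemma 5** (Near Monotonicity). *Uniformly over $f$ and $w\in I$:*

*(a) $|R(v)|\le R(w)+e^{-cn}$ whenever $w\le v\le n-w$;*

*(b) $R(w)=(1+o(1))\sigma(\rho_w)+O(n^{-3})$.*

*Proof.* It suffices to treat each $\kappa_k$ separately. Since $\kappa_{n-k}(v)=(-1)^v\kappa_k(v)$, $\kappa_k(n-v)=(-1)^k\kappa_k(v)$ and $w$ is even, we may assume $k,v\le n/2$.

Put $a=k/n$. The coefficient of $e^{ik\theta}$ in $(1-a+ae^{i\theta})^{n-v}(1-a-ae^{i\theta})^v$ is $\binom nka^k(1-a)^{n-k}\kappa_k(v)$, and the binomial factor is at least $1/(n+1)$. Both bases have modulus at most $1$, and one of them has squared modulus at most $1-2a(1-a)$. Hence, for $v\ge w_0$,

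$$|\kappa_k(v)|\le(n+1)e^{-kv/(2n)}\le(n+1)e^{-ck}. \tag{9}$$

This proves (a) when $a\ge\rho^2/400$. For smaller $a$ we have $a\le\rho_w^2/100$, and we use the recurrence

$$(1-a)\kappa_{k+1}(v)=\rho_v\kappa_k(v)-a\kappa_{k-1}(v),\qquad \kappa_0=1,\quad\kappa_1=\rho_v.$$

If $\rho_w/4\le\rho_v\le\rho_w$, induction shows that $\kappa_{k+1}(v)/\kappa_k(v)$ is at least $3\rho_v/4$ and increases with $\rho_v$. Thus $0<\kappa_k(v)\le\kappa_k(w)$ and $\kappa_k(w)\ge(3\rho_w/4)^k$. If $0\le\rho_v<\rho_w/4$, induction gives $|\kappa_k(v)|\le(\rho_w/2)^k\le\kappa_k(w)$. This completes (a).

For (b), fix a large constant $K$. When $k\le K\ln n$, the recurrence gives $\kappa_k(w)=\rho_w^k(1+O(k^2/n))$. When $K\ln n<k\le n/2$, both $\rho_w^k$ and the bound (9) are at most $n^{-3}$. □

**Theorem 1** (Optimal Average Universality). *For every $\delta\in(0,1/2)$ there are $c,C,n_0>0$ with the following property. If $n\ge n_0$, $2^{\delta n}\le q\le2^{(1-\delta)n}$ and $1\le m\le n$, then every template $f$ satisfies*

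$$c\Lambda-e^{-cn}\le2^m\epsilon^*(n,m,q,f)-1\le C\Lambda+e^{-cn}.$$

*In particular, $\epsilon^*\asymp2^{-m}(1+\Lambda)$.*

*Proof.* Since $m\le n$, Lemma 5(a) implies that for $w\in I$ and $w\le v\le n-w$,

$$g(w)\ge1-O(e^{-cn}),\qquad \Gamma(v)\le2\Gamma(w)+O(e^{-cn}). \tag{10}$$

Let $\Lambda_1$ be the sum of $P(w)\Gamma(w)$ over even $w\in[w_0,w^*]$. By (10) and (P2),

$$\max(\Lambda_0,\Lambda_1)\le\Lambda\lesssim\Lambda_0+\Lambda_1+e^{-cn}.$$

*Upper bound.* Let $|S|=q$ and $D=\min(d,n-d)$. Apply Proposition 1 to the union of $S$ and its antipodal image. Since $Q\asymp q$,

$$\Pr_S[D\le w]\lesssim P(\le w)\qquad(0\le w\le w^*). \tag{11}$$

By (P1), pairs with $D\le w_0$ contribute $O(\Lambda_0)$ to $\mathbf E_S\Gamma(d)$. For the other pairs, define

$$\tilde\Gamma(v)=\min\{\Gamma(w):w\text{ even},\ w_0\le w\le w^*,\ w\le\max(v,w_0)\}.$$

This function is nonincreasing, and constant from $\lfloor w^*\rfloor$ onwards. When $D>w_0$, (10) gives $\Gamma(d)\le2\tilde\Gamma(D)+O(e^{-cn})$. Summation by parts, using (11) and $P(\le w^*)\gtrsim1$, gives

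$$\mathbf E_S\tilde\Gamma(D)\lesssim\sum_{v\le w^*}P(v)\tilde\Gamma(v)\lesssim\Lambda_1,$$

where the last step uses (P1) and (P2). The upper bound follows from (2), because $g(d)-1\le\Gamma(d)$.

*Lower bound.* Averaging over subsets of size $q$ shows that $2^m\epsilon^*\ge\mathbf E_Sg(d)$ for every $S$ with $|S|\ge q$. We use two such sets.

First take $S=L_r$. By (P1) and (P3), $d\in I$ except with probability $O(e^{-cn})$. So (10) gives $\mathbf E_Sg(d)-1\ge\Lambda_1-O(e^{-cn})$.

Next take $S=L_r\cup L_{r-1}\cup L_{n-r}\cup L_{n-r+1}$. Bernoulli's inequality gives $g-1-mR\ge0$. Also

$$\sum_{x,y\in S}R(d(x,y))=\mathbf E_{h\sim\mathcal H_f}\Big(\sum_{x\in S}h(x)\Big)^2\ge0,$$

so $\mathbf E_SR(d)\ge-1/(|S|-1)$. It follows that

$$\begin{aligned}\mathbf E_Sg(d)-1&\ge\mathbf E_S\big[(g(d)-1-mR(d))\,1\{D\le w_0\}\big]-O(e^{-cn})\\&\ge\mathbf E_S\big[\Gamma(d)\,1\{D\le w_0\}\big]-(m+1)\Pr_S[D\le w_0]-O(e^{-cn}).\end{aligned}$$

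The probability in the last line is at most $2\sum_{v\le r/4}\binom nv/(|S|-1)\le e^{-cn}$. For $w\le w_0$, each nonzero distance among $w$ and $n-w$ has probability at least $P(w)/16$. Hence $\mathbf E_Sg(d)-1\ge\Lambda_0/16-O(e^{-cn})$. Averaging the bounds from the two sets proves the theorem. □

The two test sets do not depend on $f$ or $m$. Thus one of two fixed geometries is the worst case for every template, up to constants. Where (3) weights distance $w$ by as much as $\binom nw/(q-1)$, the correct weight is $P(w)$.

We next state the result in terms of the spectrum. Write $\sigma=\sigma(\rho)$.

**Proposition 2** (Fourier Form). *Every template satisfies*

$$2^m\epsilon^*\ge(1-O(n^{-2}))\big(1+(1-o(1))\sigma\big)^m.$$

*If $\sigma\le n^{-\xi}$ for a fixed $\xi\in(0,1)$, then for large $n$ also*

$$2^m\epsilon^*\le(1+O(n^{-2}))\,e^{(1+o(1))m\sigma}+C\Lambda_0.$$

*Proof.* Let $t=n/\ln^2n$. For even $w$ with $|w-w^*|\le t+2$, we have $\rho_w^k=(1+o(1))\rho^k$ for all $k\le K\ln n$. Lemma 5(b) then gives

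$$R(w)=(1+o(1))\sigma+O(n^{-3}). \tag{12}$$

By (P3), all but an $O(n^{-3})$ fraction of the pairs in $L_r$ are at such distances. This proves the lower bound.

For the upper bound, split the pairs of an arbitrary $S$ according to $D$.

- Pairs with $D\le w_0$ contribute $O(\Lambda_0+e^{-cn})$ to $\mathbf E_Sg(d)$, by (11) and (P1).
- Pairs with $D\ge w^*-t$ have $R(d)\le(1+o(1))\sigma+O(n^{-3})$, by (12) and Lemma 5(a).
- The remaining pairs have probability $O(e^{-n/\ln^4n})$, by (11) and (P1)–(P3).

For $w_0\le w\le w^*$ we have $\rho_w=\rho^\vartheta$ with $c\le\vartheta\le1$, so $\sigma(\rho_w)\le\sigma^\vartheta$ by Jensen's inequality. By Lemma 5, pairs of the third kind have $g(d)\le\exp(O(n^{1-c\xi}))$. They therefore contribute at most $n^{-2}$. □

For $m\asymp n$, Proposition 2 and Theorem 1 give a complete criterion: $2^m\epsilon^*$ is bounded if and only if $n\sigma$ and $\Lambda_0$ are bounded, and it tends to $1$ if and only if both tend to $0$.

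### 4.1 Mixtures of Templates

Suppose that each output bit first draws its own template from a common distribution, as in the variable-length families of Achim et al. (2016). Then (2) holds with $R$ and $W_k$ replaced by their averages. The proofs above use only that the $W_k$ are nonnegative and sum to one. Theorem 1 and Proposition 2 therefore hold for all such mixtures with the same constants. This includes parities of any fixed density.

## 5 Consequences for Model Counting

Combining Theorem 1 with (1) determines the worst-case variance.

**Corollary 1.** *There is $c'>0$, depending only on $\delta$, such that for every template and $1\le\mu\le e^{c'n}$,*

$$\max_{|S|=q}\operatorname{Var}X\asymp\mu+\Lambda\mu^2.$$

*Proof.* For small $c'$, the terms $e^{-cn}$ and $1/q$ are $o(1/\mu)$. □

By Chebyshev's inequality, $2^mX$ estimates $|S|$ within relative error $t$, except with probability $O((1/\mu+\Lambda)/t^2)$. Corollary 1 shows that a better variance analysis could improve this only by a constant.

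We now turn to monotone templates, which Achim et al. (2016) proposed because they are easy to optimize over. From here on $q=2^m$, $m/n\to\alpha\in(0,1)$, and $H$ is the binary entropy, so $H(p)\to\alpha$.

**Corollary 2.** *Every monotone template has $2^m\epsilon^*\ge\exp(c\ln^2n)$.*

*Proof.* Kahn et al. (1988) proved that $\sum_i\mathrm{Inf}_i(f)^2\gtrsim\operatorname{Var}(f)^2\ln^2n/n$. For monotone $f$ the left side is $W_1$; Mossel & O'Donnell (2003) use this to bound noise stability from below. Since $\operatorname{Var}(f)=1-W_0$, we get $\sigma\ge W_0+\rho W_1\gtrsim\ln^2n/n$. Apply Proposition 2. □

TRIBES is the disjunction of $b$ conjunctions on disjoint sets of $a$ variables, where $b$ is the integer nearest to $2^a\ln2$ and $n=ab$.

**Corollary 3.** *For TRIBES,*

$$\ln(2^m\epsilon^*)=(\ln2+o(1))\,m\Big(\frac{1+\rho}2\Big)^a=n^{\log_2(1+\rho)+o(1)},$$

*whereas the earlier bound has $\ln(2^m\epsilon_0)\ge n^{\log_2(1+\sqrt\rho)-o(1)}$.*

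*Proof.* The function is false with probability $p_0=(1-2^{-a})^b=\frac12+O(2^{-a})$. On two $t$-correlated inputs it is false twice with probability $(1-2^{1-a}+(\frac{1+t}4)^a)^b$. Its total influence is $O(a)$, so its Fourier weight above level $n/2$ is $O(a/n)=O(2^{-a})$. Hence, uniformly for $t$ in compact subsets of $(0,1)$,

$$\sigma(t)=(\ln2+o(1))\Big(\frac{1+t}2\Big)^a. \tag{13}$$

Next we bound $\Lambda_0$. Flipping a set that meets $U$ tribes changes the value with probability at least $2p_0(1-(1-2^{-a})^U)$. For a random set of size $w$, we have $U\le\min(w,b)$ and $\mathbf EU\ge b(1-e^{-aw/n})$. Bounding this concave function of $U$ below by a chord gives

$$\mathrm{NS}'_w\ge(1-o(1))\frac{w\ln n}n\ \text{ for } w\le\frac n{a^2},\qquad \mathrm{NS}'_w\ge\big(\tfrac12-o(1)\big)(1-e^{-aw/n})\ \text{ for all } w.$$

Distances of at least $n/\sqrt a$ have $g\le e^{o(n)}$, so by (P1) they contribute $o(1)$ to $\Lambda_0$. For smaller $w$, use $P(w)g(w)\le\binom nwe^{-m\mathrm{NS}'_w}$. If $w>n/a^2$, this is at most $\exp(w\ln(ea^2)-c\sqrt a\,w)\le1$. Otherwise it is at most $(n^{1-\alpha+o(1)})^w/w!$. Thus $\Lambda_0\le\exp(n^{1-\alpha+o(1)})$.

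Shannon entropy strictly exceeds collision entropy here, so

$$1-H(p)<1+\log_2(p^2+(1-p)^2)=\log_2(1+\rho).$$

Hence $\Lambda_0$ is negligible in Proposition 2, and (13) gives the first claim.

For the second claim, take the even $w\in\{r-1,r\}$. Since $\binom nw\gtrsim q$, (3) gives $2^m\epsilon_0\gtrsim g(w)$. Apply Lemma 5(b) and (13) with $\rho_w=\sqrt\rho+O(1/n)$. □

For MAJORITY the gap is exponential. In the next statement $n$ is odd and $p$ denotes the limiting value $H^{-1}(\alpha)$.

**Corollary 4.** *Let $t^*=2p(1-p)$ and*

$$E_1(t)=pH\Big(\frac t{2p}\Big)+(1-p)H\Big(\frac t{2-2p}\Big)-\alpha,\qquad E_2(t)=\alpha\log_2\Big(1-\frac{\arccos(1-2t)}\pi\Big).$$

*For MAJORITY, $\frac1n\log_2\epsilon^*\to\max_{0\le t\le t^*}(E_1(t)+E_2(t))$, and $\epsilon_0/\epsilon^*\ge2^{\Omega(n)}$.*

*Proof.* The central limit theorem gives $\mathrm{NS}'_w=\frac1\pi\arccos(1-2w/n)+o(1)$, uniformly in $w$. So for $w\le w^*$ we have $\Gamma(n-w)=0$, and $\Gamma(w)\asymp g(w)$ when $w\ge1$. Also $P(w)=2^{nE_1(w/n)+o(n)}$. Theorem 1 gives the limit.

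The function $E_1+E_2$ equals $-\alpha$ at $0$. At $t^*$ it is larger than $-\alpha$ and has negative derivative. So its maximum is at an interior point $t_0$, where strict concavity gives $E_1(t_0)<\min(0,H(t_0)-\alpha)$. Taking $w=\lfloor t_0n\rfloor$ in (3) gives

$$\tfrac1n\log_2\epsilon_0\ge\min(0,H(t_0)-\alpha)+E_2(t_0)-o(1),$$

which proves the gap. □

## 6 Conclusion

We determined the optimal average universality of every templated hash family within a constant factor, and with it the worst-case variance of a cell. The result gives a necessary and sufficient condition for bounded relative variance, which every monotone template fails.

There are three limits to these results. The rate $(\log_2q)/n$ must be bounded away from $0$ and $1$. The constants have not been optimized for practical values of $n$. Finally, the lower bounds concern second moments, so they do not rule out counting guarantees for monotone templates proved by other methods.

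## References

Achim, T., Sabharwal, A., and Ermon, S. Beyond parity constraints: Fourier analysis of hash functions for inference. In *ICML*, 2016.

Beckner, W. Inequalities in Fourier analysis. *Annals of Mathematics*, 102:159–182, 1975.

Bogdanov, A. and Guo, S. Sparse extractor families for all the entropy. In *ITCS*, 2013. arXiv:1207.6260.

Chakraborty, S., Meel, K. S., and Vardi, M. Y. A scalable approximate model counter. In *CP*, 2013.

Ermon, S., Gomes, C. P., Sabharwal, A., and Selman, B. Taming the curse of dimensionality: Discrete integration by hashing and optimization. In *ICML*, 2013.

Ermon, S., Gomes, C. P., Sabharwal, A., and Selman, B. Low-density parity constraints for hashing-based discrete integration. In *ICML*, 2014.

Esseen, C. G. On the concentration function of a sum of independent random variables. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 9:290–308, 1968.

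Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Kahn, J., Kalai, G., and Linial, N. The influence of variables on Boolean functions. In *FOCS*, 1988.

Kirshner, N. and Samorodnitsky, A. A moment ratio bound for polynomials and some extremal properties of Krawchouk polynomials and Hamming spheres. *IEEE Transactions on Information Theory*, 2021. arXiv:1909.11929.

Meel, K. S. and Akshay, S. Sparse hashing for scalable approximate model counting: Theory and practice. In *LICS*, 2020. arXiv:2004.14692.

Mossel, E. and O'Donnell, R. On the noise sensitivity of monotone functions. *Random Structures & Algorithms*, 23:333–350, 2003.

Oleszkiewicz, K. On a nonsymmetric version of the Khinchine–Kahane inequality. In *Stochastic Inequalities and Applications*. Birkhäuser, 2003.

Polyanskiy, Y. Hypercontractivity of spherical averages in Hamming space. *SIAM Journal on Discrete Mathematics*, 2019. arXiv:1309.3014.

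Rashtchian, C. and Raynaud, W. Edge isoperimetric inequalities for powers of the hypercube. arXiv:1909.10435, 2019.

Stockmeyer, L. On approximation algorithms for #P. *SIAM Journal on Computing*, 14:849–861, 1985.

Zhao, S., Chaturapruek, S., Sabharwal, A., and Ermon, S. Closing the gap between short and long XORs for model counting. In *AAAI*, 2016.
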